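\documentclass[letterpaper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\DeclareMathOperator{\syn}{syn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Distributed Linear Regression in Sublinear Memory and Polynomial Time:
The Case of Polynomially Bounded Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much a server must remember in order to solve a linear
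regression problem with $d$ unknowns, when the data are held by agents who
return accurate gradients. The Iteratively Pre-conditioned Gradient-descent
(IPG) method stores a $d\times d$ matrix, and momentum methods store a few
vectors. We show that $o(d)$ \emph{bits} suffice, if the condition number
$\kappa$ and the inverse accuracy are at most polynomial in $d$ and the
solution is written to an output stream. For every fixed $\eta>0$, a randomized
algorithm solves every such problem in polynomial time, in
$\sqrt\kappa\,d^{\eta}$ rounds, and with $O(d(\log\log d)^3/\log d)$ bits of
memory. If the agents' input vectors carry Gaussian \emph{observation noise} of
relative size at least $2^{-\sqrt{\log d}}$, then with high probability
$d/2^{\Omega(\sqrt{\log d})}$ bits suffice. Both bounds come from one trade-off
between memory, rounds and the distribution of the eigenvalues. As a
consequence, if computation within a round is exact, the server's state can be
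kept in a single vector exposed to Gaussian \emph{process noise} much larger
than its entries.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

This paper is about the memory needed for linear regression in a network of one
server and $m$ agents. Agent $i$ holds an input matrix $A^i$ with $d$ columns
and an output vector $b^i$. Stacking them gives $A\in\R^{N\times d}$ and
$b\in\R^N$, and the task is to approximate
\begin{align}
x^*=\arg\min_{x\in\R^d}F(x),\qquad
F(x)=\sum_{i=1}^m\tfrac12\norm{A^ix-b^i}^2 . \label{eqn:opt}
\end{align}
In each \emph{round}, the server sends a point to the agents and receives
entries of the aggregate gradient at that point. Let $\kappa$ bound the
condition number of $A^TA$. We look for an algorithm that
\begin{itemize}
\item runs in polynomial time, with not many more than the $\sqrt\kappa$ rounds
that are needed in high dimension even with unlimited memory~\cite{shamir}, and
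\item keeps as few bits as possible at the server, and none at the agents
between rounds other than their data.
\end{itemize}

The second goal is suggested by the work of Chakrabarti, Gupta and
Chopra~\cite{cgc} on \emph{process noise}, which corrupts the variables that a
method stores. They round all iterated variables to four decimal places and
find that gradient-descent and momentum methods can stall far from $x^*$,
whereas the Iteratively Pre-conditioned Gradient-descent (IPG) method does not.
However, IPG maintains a $d\times d$ pre-conditioner, and their bound on its
limiting error needs the noise to be below a threshold that shrinks as the
condition number grows. A noisy register of bounded range holds a bounded number of bits
reliably. Behind their comparison there is therefore a question that does not
refer to any particular method: \emph{how many reliable bits does efficient
linear regression require?}

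Standard iterative methods, run in finite precision, use $O(d\log d)$ bits
when $\kappa$ and the inverse accuracy are polynomial in $d$; see~\cite{mms}.
Liu, Nguyen and Yang~\cite{lny} obtain nearly linear memory and polynomial time
for integer systems without any assumption on $\kappa$. Parallel algorithms give
polylogarithmic memory, but in quasi-polynomial time~\cite{csanky,borodin}.
Between these extremes lies a recursion that cuts vectors into $k$ pieces. It
has been used for paths in graphs~\cite{bbrs}, for quantum circuits~\cite{ac},
and recently for matrix powers~\cite{cds}. Applied to~\eqref{eqn:opt}, it
stores about $d/k$ numbers, up to logarithmic factors, and multiplies the time
by $k^{O(\log\kappa)}$. When $\kappa$ is a power of $d$, this bound is
polynomial only for constant $k$. Logarithmic memory and polynomial time can be
achieved for polynomially conditioned graph Laplacians by random
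walks~\cite{dlt}, and for general polynomially conditioned matrices on a
quantum computer~\cite{tashma}. We know of no published classical algorithm
for the general case that combines polynomial time with $o(d)$ bits.

\subsection{Summary of Our Contributions}

We give such an algorithm. Like IPG, it refines a pre-conditioner iteratively,
but it stores neither the pre-conditioner nor the estimate. The estimate is
printed piece by piece. Suppose that $\kappa$ and the inverse accuracy are
polynomial in $d$, and fix $\eta>0$. The first two results hold with high
probability, in polynomial time and $\sqrt\kappa\,d^\eta$ rounds.

\begin{itemize}
\item {\bf Arbitrary data:} $O(d(\log\log d)^3/\log d)$ bits suffice
(Section~\ref{sub:general}). This follows from a general trade-off,
Theorem~\ref{thm:main}, which adapts to the spectrum without knowing it.

\item {\bf Observation noise:} If an arbitrary input matrix is observed through
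Gaussian noise of relative size at least $2^{-\sqrt{\log d}}$, then
$d/2^{\Omega(\sqrt{\log d})}$ bits suffice to solve the observed problem
(Section~\ref{sub:obs}). The same bound holds for power-law spectra. This is
the saving that Barnes, Buss, Ruzzo and Schieber~\cite{bbrs} obtained for
directed connectivity. At this memory, the recursion above gives only the time
bound $d^{O(\sqrt{\log d})}$.

\item {\bf Process noise:} If noise acts only on what is stored between rounds,
one vector of signs can carry the whole computation through Gaussian noise
whose variance tends to infinity with $d$ (Section~\ref{sub:proc}).
\end{itemize}

The proof has two parts. First, we move the pre-conditioner down the spectrum
one band at a time, and show that a band with few eigenvalues needs a long
iteration only in a space of small dimension. These iterations are nested, and
their dimensions may add up to $d$ or more. Second, we show that all of them can
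run at once in the \emph{same} two small registers, with far fewer bits per
entry than the accuracy they deliver.

Several ingredients come from earlier work. Removing large eigenvalues by a
sketch, with nested inner solves, is the idea of randomized Nystr\"om and
multi-level pre-conditioning~\cite{ftu,dmy,ds}. Recursion over spectral bands
appears in~\cite{bsls}, and Chebyshev updates of an approximate inverse
in~\cite{ps}. Computing in occupied registers and then restoring them is the
idea of catalytic computation~\cite{bc,bckls}. In particular, we subtract two
runs on the same registers, as Cook and Pyne~\cite{cp} do in exact modular
arithmetic. We also use the exact reversibility of rounded two-step
recurrences~\cite{lv}, syndromes as side information~\cite{wyner}, and a
rounding rule related to unbiased multilevel estimators~\cite{rg}.

\section{MEMORY AND ROBUSTNESS OF BAND-WISE PRE-CONDITIONING}
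\label{sec:results}

This section states the guarantees of Algorithm~\ref{algo}. Its subroutines
and parameters are specified in Section~\ref{sec:proofs}.

\begin{algorithm}
\caption{Band-wise pre-conditioning. Here $H=A^TA$ and
$K_\mu=\mu(H+\mu I)^{-1}$.}\label{algo}
\begin{algorithmic}[1]
\State The server draws a short random seed, which defines a sketching matrix
$S$.
\For{each \emph{plan} up to a weight limit, in order of increasing weight
(Section~\ref{pf:main})}
\State The plan lists powers of two
$1=\mu_0>\dots>\mu_J=2^{-\lceil\log\kappa\rceil}$, and labels each band
$(\mu_j,\mu_{j-1}]$ as \emph{wide} or \emph{narrow}.
\State The pre-conditioner $K_{\mu_j}$ is defined from $K_{\mu_{j-1}}$
by~\eqref{eqn:wide} for a wide band and by~\eqref{eqn:narrow} for a narrow one.
It exists only as a recursive procedure.
\State These procedures compute any requested block of an approximation
$\hat x$ of $\mu_J^{-1}K_{\mu_J}(I-K_{\mu_J})^{-1}A^Tb=x^*$.
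\State If $\norm{\nabla F(\hat x)}$ is small, the server prints $\hat x$ block
by block and stops.
\EndFor
\State The server reports failure.
\end{algorithmic}
\end{algorithm}

\subsection{Notation, Assumption and Prior Results}

Logarithms are binary, and $\norm{\cdot}$ is the Euclidean or spectral norm.
The eigenvalues of $H=A^TA$ are $\lambda_1\ge\dots\ge\lambda_d$.

\begin{assumption}\label{as}
The server knows a number $\kappa\ge2$ such that
$1/\kappa\le\lambda_d\le\lambda_1\le1$. Also, $\norm{A^Tb}\le1$.
\end{assumption}

The two upper bounds only fix the scale. In a round, the server sends a vector
$v$ held in its memory, and reads chosen entries of $\nabla F(v)=Hv-A^Tb$ to a
chosen number of bits. Equal requests receive equal answers. \emph{Memory} means
all the workspace of the server, including its random seed, the answers it
reads, and the space used for computation between rounds. The output stream is
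write-only and is not counted.

We use the following two known results.

\begin{lemma}[{\cite[Theorem 4.6.1]{versh}}]\label{lem:versh}
Let $\Xi\in\R^{a\times a'}$ have independent, centered, isotropic rows whose
sub-Gaussian norms are bounded by an absolute constant. There is an absolute
constant $C$ such that, for $t\ge0$ and $\delta=(\sqrt{a'}+t)/\sqrt a$,
\[
\Pr\left[\norm{a^{-1}\Xi^T\Xi-I}>C\max\{\delta,\delta^2\}\right]\le2e^{-t^2}.
\]
\end{lemma}

\begin{lemma}[Reed--Solomon decoding~\cite{massey,ms}]\label{lem:rs}
Let $\mathfrak p>w$ be a prime. A vector $e\in\mathbb F_{\mathfrak p}^w$ with at
most $\tau$ non-zero entries is determined by the $2\tau$ sums $\sum_ie_ii^j$,
$0\le j<2\tau$. It can be recovered from them in time $\poly(w,\mathfrak p)$,
using $O(\tau+1)$ field elements of memory.
\end{lemma}

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds.
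On $[-1,1]$ we have $|T_j|\le1$ and $|U_j|\le U_j(1)=j+1$. Moreover,
$T_r(\cosh a)=\cosh(ra)$, and for $r\ge2$,
\begin{align}
T_r=\tfrac12(U_r-U_{r-2}),\qquad
\frac{T_r(\gamma)-T_r(x)}{\gamma-x}
=U_{r-1}(x)+2\sum_{j=1}^{r-1}T_j(\gamma)\,U_{r-1-j}(x). \label{eqn:cheb}
\end{align}
The second identity follows by subtracting the generating functions of
$T_j(\gamma)$ and $T_j(x)$. Finally, if $v_{-1}=v_0=0$ and
$v_{s+1}=2Mv_s-v_{s-1}+\zeta_s$ for $s\ge0$, then
\begin{align}
v_s=\sum_{i=0}^{s-1}U_{s-1-i}(M)\,\zeta_i . \label{eqn:duhamel}
\end{align}

\subsection{Guarantees for Arbitrary Data}
\label{sub:general}

For $\rho\ge1$, call the spectrum \emph{$(\rho,q)$-concentrated} if some
interval $[a,\rho a]$ with $a>0$ contains all but at most $q$ eigenvalues of
$H$. The exceptions may lie on both sides of the interval. Every spectrum is
$(1,d)$-concentrated.

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1)$. Let $k\ge2$ be an integer, let $\epsilon\in(0,1)$, and put
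$\xi=\log\left(k+\log(d\kappa/\epsilon)\right)$. Under Assumption~\ref{as},
Algorithm~\ref{algo} uses
\begin{align}
O(\xi d/k)+2^{O(\xi)} \label{eqn:memory}
\end{align}
bits of memory, and any vector $\hat x$ that it prints satisfies
$\norm{\hat x-x^*}\le\epsilon$. If the spectrum is $(\rho,q)$-concentrated,
then with probability at least $1-1/d$ it prints such a vector within
\begin{align}
T=\sqrt\kappa\,(\kappa/\epsilon)^{\eta}\;
2^{O\left(\xi\log\rho+\xi^2(1+kq/d)\right)} \label{eqn:rounds}
\end{align}
rounds and $T\cdot\poly(d,2^\xi)$ steps of local computation. The algorithm is
not given $\rho$ or $q$. The hidden constants depend only on $\eta$.
\end{theorem}

The proof occupies Sections~\ref{pf:eval}--\ref{pf:main}. The factor
$k^{O(\log\kappa)}$ of the earlier recursion is replaced by one that depends on
the spread of the \emph{bulk} of the spectrum and on the number of exceptions.

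\begin{corollary}\label{cor:worst}
Fix $C\ge2$ and $\eta\in(0,1)$. Suppose that Assumption~\ref{as} holds,
$\kappa,1/\epsilon\le d^C$, and $d$ is large enough. With probability at least
$1-1/d$, Algorithm~\ref{algo} prints $\hat x$ with
$\norm{\hat x-x^*}\le\epsilon$ in polynomial time and at most
$\sqrt\kappa\,d^\eta$ rounds, where $k$ can be chosen so that the memory is
\begin{enumerate}
\item[(a)] $O\left(d(\log\log d)^3/\log d\right)$ bits, with no further
assumption;
\item[(b)] $O\left(d(\log\log d)^4/\log^2d\right)$ bits, if $A$ is a multiple of
an integer matrix of spectral norm at most $C$;
\item[(c)] $d/2^{\Omega(\sqrt{\log d})}$ bits, if
$C^{-1}i^{-a}\le\lambda_i/\lambda_1\le Ci^{-a}$ for all $i$ and some
$a\in[0,C]$.
\end{enumerate}
\end{corollary}

A gradient entry can be computed from the data with a few scalar accumulators.
Hence the same memory and polynomial time suffice for a single machine with
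read-only access to $(A,b)$, when there are $\poly(d)$ rows with
$O(\log d)$-bit fixed-point entries.

\subsection{Guarantees under Observation Noise}
\label{sub:obs}

In~\cite{cgc}, observation noise corrupts the outputs. Our results hold for any
output vector. Here we let the noise corrupt the inputs as well, and $x^*$
denotes the solution of~\eqref{eqn:opt} for the observed data. The observed
problem may still have a condition number that is a power of $d$. However, the
noise prevents many eigenvalues from being small, and this reduces the memory.

\begin{theorem}\label{thm:obs}
Fix $C\ge2$ and $\eta\in(0,1)$. Let $d\le N\le d^C$, $\epsilon\ge d^{-C}$,
$\norm b\le1$, and $A=\bar A+G$. Here $\bar A$ is any matrix with
$\norm{\bar A}\le1/2$, and $G$ has independent $\mathcal N(0,\sigma^2/N)$
entries with $2^{-\sqrt{\log d}}\le\sigma\le1/6$. The following holds with
probability $1-o(1)$ over $G$, as $d\to\infty$.

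Assumption~\ref{as} is satisfied with $\kappa=d^{C+6}$. Given this or any
smaller valid $\kappa$, and a suitable $k$, Algorithm~\ref{algo} uses
\[
d/2^{\Omega(\sqrt{\log d})}
\]
bits of memory and, with probability at least $1-1/d$, prints $\hat x$ with
$\norm{\hat x-x^*}\le\epsilon$ in polynomial time and at most
$\sqrt\kappa\,d^\eta$ rounds.
\end{theorem}

\subsection{Guarantees under Process Noise}
\label{sub:proc}

Suppose that the server carries only one vector of $\{-1,1\}^d$ from each round
to the next, and that independent $\mathcal N(0,\omega^2)$ noise is added to
every entry each time. Messages and computation within a round are free of
noise. In this subsection we place no limit on that computation.

\begin{corollary}\label{cor:proc}
In this model, the accuracy and round bounds of Corollary~\ref{cor:worst}(a) can
be attained with probability $1-o(1)$ whenever
$\omega^2\le c\log d/(\log\log d)^3$. Those of Theorem~\ref{thm:obs} can be
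attained with probability $1-o(1)$ whenever $\omega\le2^{c\sqrt{\log d}}$. The
constant $c>0$ depends only on $C$ and $\eta$.
\end{corollary}

Theorem~\ref{thm:obs} and the two corollaries are proved in
Section~\ref{pf:cors}.

\section{PROOFS OF THEOREMS~\ref{thm:main} AND~\ref{thm:obs}}
\label{sec:proofs}

We first set up procedures that apply a matrix one block at a time, and then
combine them to obtain $H^{-1}$. Through Section~\ref{pf:main}, the constants in
$O(\cdot)$ are absolute.

\subsection{Parameters and Evaluators}
\label{pf:eval}

Let $C_0$ be the absolute constant of Lemma~\ref{lem:sketch} below. We may
assume $k\ge8C_0^2$, since raising $k$ to this value changes only the constants
in Theorem~\ref{thm:main}. Let $n\ge2$ be an integer, later chosen of order
$1/\eta$. Let $\Lambda$ be the least power of two that is at least
$C_n(k+\log(d\kappa/\epsilon))^2$, and put
\[
r=\Lambda^n,\qquad D=r^{10},\qquad g=n+8,\qquad Q=D^g .
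\]
The constant $C_n$ is large and depends only on $n$. In particular,
$\Lambda\ge\max\{64,2^n\}$ and $\log Q\le\Lambda$. Note that $\log\Lambda$ is
at most $\xi$ times a constant depending on $n$.

If $d<\Lambda^2$, the server reads $H$ and $A^Tb$ to $O(\Lambda)$ bits in $d+1$
rounds and solves the problem locally with $\Lambda^{O(1)}$ bits. So assume
$d\ge\Lambda^2$. Put $w_0=\lceil d/k\rceil$, and let $w$ be the least power of
four that is at least $C_0w_0$. Then $w=O(d/k)$, $w_0\ge\Lambda$ and
$C_0w\le d$.

The server has two global \emph{registers}, each holding an element of
$(\Z/Q\Z)^w$. A $d\times d$ matrix is \emph{narrow} if it vanishes outside its
leading $w\times w$ corner. We identify it with that corner.

Partition the $d$ coordinates into $\Lambda^4$ consecutive \emph{blocks} of size
at most $\lceil d/\Lambda^4\rceil$, some possibly empty. Write $v_\B$ for $v$
with its entries outside the block $\B$ set to zero. A vector is \emph{short} if
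it is supported on one block, and its entries are multiples of $D^{-4\Lambda}$
of magnitude at most $D^{4\Lambda}$. A short vector takes
$O(w/\Lambda+\Lambda^2)$ bits. An error of a few grid units in every entry has
norm at most $D^{-3\Lambda}$. All real scalars below are explicit, and are
computed accurately enough for their errors to be absorbed in this rounding.

\begin{definition}\label{def:eval}
Let $\norm W\le1$ and $c\ge2$. An \emph{evaluator of cost $c$} for $W$ is a
deterministic procedure with the following properties. Its inputs are a short
vector $z$ with $\norm z\le1$, a block $\B$, and an integer \emph{precision}
$p\ge1$ with $c\Lambda^p\le2^\Lambda$. Whatever the registers contain, it
returns a short vector $y$ supported on $\B$ with
\[
\norm{y-(Wz)_\B}\le D^{-p},
\]
and it leaves the registers as it found them. Its recursion has depth at most
$\log c$ and consists of at most $c\Lambda^p$ calls in total. Each call uses
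$O(w/\Lambda)+\Lambda^{O(n)}$ bits of its own, at most two rounds of its own,
and $\poly(d,r)$ time between consecutive subcalls.
\end{definition}

We then say that $W$ \emph{has cost $c$}. The returned vector may depend on the
contents of the registers. The condition on $p$ gives $p\le\Lambda/6$ and
depth at most $\Lambda$. So every evaluator runs in
\begin{align}
2w\log Q+\Lambda\left(O(w/\Lambda)+\Lambda^{O(n)}\right)
=O(n^2w\log\Lambda)+\Lambda^{O(n)} \label{eqn:space}
\end{align}
bits. The matrix $H$ has cost $2$, because $Hz=\nabla F(z)-\nabla F(0)$. So
does any matrix of norm at most one whose entries the server can compute in
$\poly(\Lambda)$ time, such as $I$ and the narrow identity $I_w$.

Each construction below at least doubles the cost, which gives the bound on the
depth. Its count of calls also shows that every precision it requests is
admissible.

\begin{lemma}\label{lem:basic}
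Let $W_1$ and $W_2$ have cost $c$.
\begin{enumerate}
\item[(i)] $W_1W_2$ has cost $\Lambda^6c$.
\item[(ii)] Let $\alpha\ge\max\{1,|a_1|,|a_2|\}$. If $\norm W\le1$ and
$\norm{W-a_1W_1-a_2W_2}\le D^{-3\Lambda}$, then $W$ has cost
$\Lambda^3\alpha^{1/n}c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each block $\B'$, evaluate $(W_2z)_{\B'}$, halve and round the result,
apply $W_1$ with output block $\B$, and add twice the answer to a running sum.
Use precision $p+1$ throughout. The error is at most
$5\Lambda^4D^{-p-1}\le D^{-p}$, and there are at most
$1+2\Lambda^4c\Lambda^{p+1}$ calls.

(ii) Call both evaluators with precision $p+1+\lceil\log_D\alpha\rceil$,
combine the answers, and round. The error is at most
$2D^{-p-1}+2D^{-3\Lambda}\le D^{-p}$. The number of calls is as claimed because
$\Lambda^{\log_D\alpha}=\alpha^{1/(10n)}$.
\end{proof}

\subsection{Running a Recurrence in Occupied Registers}
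\label{pf:register}

By Lemma~\ref{lem:basic} alone, each doubling of the degree of a polynomial
costs a factor $\Lambda^{O(1)}$. For narrow matrices, the next lemma pays this
factor only once for degree $r$.

\begin{lemma}\label{lem:register}
Let $M$ and $V$ be narrow and have cost $c$, with $M$ symmetric. Suppose that
$\sum_{s=1}^{r+1}|a_s|\le1$, and that
$W=\sum_{s=1}^{r+1}a_sU_{s-1}(M)V$ satisfies $\norm W\le1$. Then $W$ has cost
$r\Lambda^{13}c$.
\end{lemma}

\begin{proof}
Let the inputs be $z$, the output block $\B_0$, and $p$. Blocks and returned
vectors are restricted to the first $w$ coordinates. Put $\theta=Q\sqrt w$,
which is a power of two.

\medskip\noindent\emph{Step 1: trajectories.}
Let $x_{-1},x_0\in\{0,\dots,Q-1\}^w$ represent the initial contents of the
registers. A \emph{trajectory} is a sequence of integer vectors
\begin{align}
x_{s+1}=\Delta_s-x_{s-1}+o_s,\qquad s=0,\dots,r, \label{eqn:traj}
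\end{align}
in which $\Delta_s\in\Z^w$ approximates
\[
f_0=(\theta/D)Vz,\qquad f_s=2Mx_s\quad(s\ge1).
\]
The offsets $o_s\in Q\Z^w$ are fixed in Step~4, and are the same for all
trajectories. \emph{Sweep $s$} replaces $x_{s-1}\bmod Q$ by $x_{s+1}\bmod Q$ in
one register, called the target, one block at a time. The other register holds
$x_s\bmod Q$. In Step~4 we show that, for $s\ge1$, the integer vector $x_s$ can
be read and satisfies $\norm{x_s}\le4\theta$.

\medskip\noindent\emph{Step 2: reversible moves.}
A \emph{move} treats one block $\B$ in sweep $s$. It has an integer
\emph{budget} $P\ge3$ and a \emph{branch} $j\in\{0,\dots,\max(0,P-g)\}$, and
proceeds as follows.
\begin{enumerate}
\item Copy block $\B$ of the target to a short vector $u$, and set that block of
the target to zero.
\item Compute a vector $y$ on $\B$, with entries in $D^{g-P}\Z$, such that
\begin{align}
\norm{y-(f_s)_\B}\le\theta D^{-P}. \label{eqn:y}
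\end{align}
For $s\ge1$, apply the evaluator of $M$ with precision $P+1$ to
$(x_s)_{\B'}/(4\theta)$ for every block $\B'$, add the answers, and multiply by
$8\theta$. For $s=0$, apply the evaluator of $V$ to $z$ with precision $P+1$,
and multiply by $\theta/D$. In both cases the error is at most
$8\theta\Lambda^4D^{-P-1}\le\theta D^{-P}/2$. Rounding to the nearest multiple
of $D^{g-P}=QD^{-P}$ adds at most $\theta D^{-P}/2$.
\item Write $y=y_0+\sum_{i=1}^{P-g}D^{-i}y_i$, where $y_0=\lfloor y\rfloor$ and
the entries of $y_i$, $i\ge1$, lie in $\{0,\dots,D-1\}$. Put
\[
\Delta^{(0)}=y_0,\qquad \Delta^{(i)}=y_0+D^{g-2}y_i\quad(i\ge1).
\]
Write $(\Delta^{(j)}-u)\bmod Q$ into block $\B$ of the target. Thus
$(\Delta_s)_\B=\Delta^{(j)}$.
\end{enumerate}
Repeating a move undoes it. Indeed, once the block has been set to zero, the
registers are the same in both executions. The subcalls therefore return the
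same vectors, and $u\mapsto\Delta^{(j)}-u$ is an involution modulo $Q$.

Every entry of $\Delta^{(j)}-y$ has magnitude at most $Q/D$. So, for any budgets
and branches,
\begin{align}
\norm{\Delta_s-f_s}\le\theta/D+\Lambda^4\theta D^{-3}\le2\theta/D .
\label{eqn:coarse}
\end{align}

\medskip\noindent\emph{Step 3: a tree of trajectories.}
Give branch $j\ge1$ the probability $\pi_j=D^{-(j+g-2)}$, and give branch $0$
the remaining probability. Then the rounding is unbiased:
\begin{align}
\textstyle\sum_j\pi_j\Delta^{(j)}=y . \label{eqn:unbiased}
\end{align}
A trajectory consists of $h=(r+1)\Lambda^4$ moves. The first has budget
$P_0=p+2$. After branch $0$ the budget is unchanged. After branch $j\ge1$ it
drops from $P$ to $P-(j+g-3)$, which is at least $3$. This defines a tree of
height $h$, in which every node has at most $\Lambda$ children.

For a node $\nu$, let $P(\nu)$ be its budget and $\pi(\nu)$ the probability of
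reaching it. Child $0$ has the same budget as its parent and no larger
probability. For child $j\ge1$, the quantity $\pi D^{-P}$ is $1/D$ times that of
the parent, and $\Lambda^P$ is $\Lambda^{-(j+g-3)}$ times that of the parent.
Since $h\Lambda\le D$ and $h\le\Lambda^{g-3}$, sums over the nodes at any one
depth satisfy
\begin{align}
\sum_\nu\pi(\nu)D^{-P(\nu)}&\le(1+\Lambda/D)^hD^{-P_0}\le3D^{-P_0},
\label{eqn:bias}\\
\sum_\nu\Lambda^{P(\nu)}&\le(1+\Lambda^{3-g})^h\Lambda^{P_0}\le3\Lambda^{P_0}.
\label{eqn:work}
\end{align}
Nothing is sampled. The evaluator traverses the whole tree depth first, and
undoes each move when it backtracks.

\medskip\noindent\emph{Step 4: reading integers from residues.}
Fix a prime $\mathfrak p\in(2w,4w]$, put $\tau=\lfloor2w/r^3\rfloor$, and define
the linear map
\[
\syn(v)=\Big(\sum\nolimits_iv_i\,i^j\bmod\mathfrak p\Big)_{0\le j<2\tau},
\qquad v\in\Z^w .
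\]
By Lemma~\ref{lem:rs}, $\syn(e)$ determines any integer vector $e$ with
$\norm e_1\le2w/r^3$. The evaluator stores $\syn(x_{-1})$ and $\syn(x_0)$. For
each $s$, it also keeps the syndrome of the part of $\Delta_s$ applied so far.
This is updated whenever a move is made or undone.

Before any traversal, the evaluator runs one \emph{reference trajectory}
$\bar x_s$ from $\bar x_{-1}=x_{-1}$ and $\bar x_0=x_0$. It uses $0$ in place
of $z$, and budget $3$ and branch $0$ in every move. After sweep $s$, it divides
$\{0,\dots,Q-1\}$ into $r^3$ equal intervals and picks one that contains at most
$w/r^3$ entries of the target. Let $l_{s+1}$ be the left end of that interval
plus half its length. Define $\bar x_{s+1}$ as the representative of the target
with entries in the \emph{window} $[l_{s+1},l_{s+1}+Q)$. Define $o_s$ so
that~\eqref{eqn:traj} holds for this trajectory. The evaluator stores only
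$l_{s+1}$ and $\syn(o_s)$, which it obtains by linearity. At the end it undoes
all these moves. The vectors $\bar x_s$ can be read directly, and
$\norm{\bar x_s}\le2\theta$.

Now take any trajectory of the tree, with input $z$ or $0$. We show by induction
on $s\ge1$ that $x_s$ can be read. By the induction hypothesis,
\eqref{eqn:coarse} holds for all sweeps before $s$. The offsets cancel in
$\delta_s=x_s-\bar x_s$. So~\eqref{eqn:duhamel} applies to $\delta_s$ with
$\norm{\zeta_i}\le5\theta/D$, and
\[
\norm{\delta_s}\le5(r+1)^2\theta/D\le\theta/r^7,\qquad
\norm{\delta_s}_1\le Qw/r^7 .
\]
In particular $\norm{x_s}\le4\theta$. Write $x_s=\tilde x_s+Qe$, where
$\tilde x_s$ has its entries in $[l_s,l_s+Q)$ and can be read from the register.
Every entry satisfies $|e_i|\le1+|\delta_{s,i}|/Q$. Apart from the at most
$w/r^3$ coordinates in the chosen interval, $e_i\ne0$ forces
$|\delta_{s,i}|\ge Q/(2r^3)$. Hence
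\[
\norm e_1\le w/r^3+(2r^3+1)\norm{\delta_s}_1/Q\le2w/r^3 .
\]
The stored syndromes give $\syn(x_s)$ through~\eqref{eqn:traj}. As $Q$ is
invertible modulo $\mathfrak p$, we obtain
$\syn(e)=Q^{-1}(\syn(x_s)-\syn(\tilde x_s))$. This gives the sparse vector $e$,
and so any block of $x_s$.

\medskip\noindent\emph{Step 5: the output.}
The evaluator traverses the tree once with input $z$ and once with input $0$.
Let $\E_z$ and $\E_0$ be the corresponding expectations, and put
$v_s=\E_zx_s-\E_0x_s$. By~\eqref{eqn:y}, \eqref{eqn:unbiased}
and~\eqref{eqn:bias}, each of the two trees satisfies
\[
\sum_{s=0}^r\norm{\E\Delta_s-\E f_s}\le3h\theta D^{-P_0}.
\]
The offsets and initial contents cancel in $v_s$. So~\eqref{eqn:duhamel} gives,
for $1\le s\le r+1$,
\[
\norm{(D/\theta)v_s-U_{s-1}(M)Vz}\le6(r+1)hD^{1-P_0}\le D^{-p}/2 .
\]
Thus $(D/\theta)\sum_sa_s(v_s)_{\B_0}$ is within $D^{-p}/2$ of $(Wz)_{\B_0}$.
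To compute it, the evaluator adds the rounded vector
$\pm(D/\theta)a_s\pi(\nu)(x_s)_{\B_0}$ to a short accumulator at every node
$\nu$ of depth $s\Lambda^4$. By~\eqref{eqn:work} there are at most
$6(r+1)\Lambda^{P_0}\le D^{P_0+1}$ such terms. Their total rounding error is at
most $D^{P_0+1-3\Lambda}\le D^{-p}/2$. Every move is undone, so the registers
are restored.

\medskip\noindent\emph{Step 6: resources.}
The call keeps $O(1)$ short vectors, the windows, the current path in the tree,
and $O(r)$ syndromes of $O(w\log d/r^3)$ bits each. Together with the space for
decoding, this is $O(w/\Lambda)+\Lambda^{O(n)}$ bits. A node $\nu$ causes at
most $2\Lambda$ moves, each with at most $\Lambda^4$ subcalls of precision
$P(\nu)+1$. By~\eqref{eqn:work}, the reference run and the two traversals need
at most
\[
1+3h\cdot2\Lambda^5\cdot3c\Lambda^{P_0+1}\le r\Lambda^{13}c\,\Lambda^p
\]
calls.
\end{proof}

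\subsection{Two Ways to Invert}
\label{pf:inverse}

\begin{lemma}\label{lem:inverse}
Let $X$ be symmetric and have cost $c$, and let $\chi\ge1$.
\begin{enumerate}
\item[(i)] If $\chi^{-1}I\preceq X\preceq I$, then $(\chi X)^{-1}$ has cost
$\Lambda^{O(\log(\chi\Lambda))}c$.
\item[(ii)] If $X$ is narrow and $\chi^{-1}I_w\preceq X\preceq I_w$, then the
narrow matrix $(\chi X)^{-1}$ has cost $\chi^{1/2+O(1/n)}\Lambda^{O(n)}c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $j=\lceil\log(\chi\Lambda^3)\rceil$ and $R=I-X$. The matrix
\[
\frac{2^j}{\chi}\prod_{i=0}^{j-1}\frac{I+R^{2^i}}2
=(I-R^{2^j})(\chi X)^{-1}
\]
is within $e^{-\Lambda^3}\le D^{-3\Lambda}$ of $(\chi X)^{-1}$. The product is
built from $O(j)$ sums and products of matrices of norm at most one. The final
scalar is at most $2\Lambda^3$. Apply Lemma~\ref{lem:basic}.

(ii) Let $t=r^j$ be the least power of $r$ with $t\ge\Lambda^3\sqrt\chi$, and
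put $\gamma_i=\cosh(\Lambda^3r^i/t)$. Since $a^2/2\le\cosh a-1\le a^2$ on
$[0,1]$,
\[
1/(2r^2\chi)\le\gamma_0-1\le1/\chi .
\]
So $M_0=\gamma_0I_w-X$ has its spectrum in $[0,1]$. Put $V_0=I_w$,
$\phi_i(x)=(\gamma_{i+1}-T_r(x))/(\gamma_i-x)$, and
\[
M_{i+1}=T_r(M_i),\qquad V_{i+1}=\phi_i(M_i)V_i/\phi_i(1).
\]
By~\eqref{eqn:cheb}, $\phi_i/\phi_i(1)$ is a combination of $U_0,\dots,U_{r-1}$
with non-negative coefficients of sum at most one, and it is bounded by one on
$[-1,1]$. Hence all $M_i$ and $V_i$ have norm at most one, and both updates have
the form required in Lemma~\ref{lem:register}. So $V_j$ has cost
$(r\Lambda^{13})^j\Lambda^{O(1)}c=t^{1+13/n}\Lambda^{O(1)}c$.

The products telescope to
\[
\beta V_j=(I_w-M_j/\gamma_j)(\chi X)^{-1},\qquad
\beta=\frac{\gamma_j-1}{\chi\gamma_j(\gamma_0-1)}\le2r^2 .
\]
Since $\gamma_j=\cosh\Lambda^3\ge D^{3\Lambda}$ and
$t\le r\Lambda^3\sqrt\chi$, Lemma~\ref{lem:basic}(ii) finishes the proof.
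\end{proof}

\subsection{Moving the Pre-Conditioner across a Band}
\label{pf:band}

Fix an orthonormal eigenbasis of $H$, ordered by eigenvalue.

\begin{lemma}\label{lem:sketch}
Let $C_0$ be a large enough absolute constant. There is a random matrix
$S\in\{\pm d^{-1/2}\}^{d\times w}$, whose entries are efficiently computable
from a seed of $O(\log^2d)$ bits, such that with probability at least $1-1/d$,
\begin{align}
\tfrac12I_w\preceq S^TS\preceq2I_w,\qquad
\norm{S^Tu}^2\ge\frac w{2d}\norm u^2 \label{eqn:sketch}
\end{align}
for every $u$ in the span of any $w_0$ consecutive eigenvectors of $H$.
\end{lemma}

\begin{proof}
Write $S=R/\sqrt d$, and first let the signs in $R$ be independent. Let $\Xi$ be
either $R$ or $R^TU$, where the columns of $U$ are $w_0$ consecutive
eigenvectors. In both cases $\Xi$ is an $a\times a'$ matrix as in
Lemma~\ref{lem:versh}, with $a\ge C_0a'$ and $a'\ge\Lambda$. Put
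$E=a^{-1}\Xi^T\Xi-I$ and $j=2\lceil2\log d\rceil\le a'$. Integrating the tail
bound gives $\E\norm E^j\le4^{-j}$ if $C_0$ is large. Hence
$\E\tr E^j\le d\,4^{-j}$.

The trace is a polynomial of degree $2j$ in the signs. So the same bound holds
for $2j$-wise independent signs. These are obtained from a random polynomial of
degree below $2j$ over a binary field of size $\poly(d)$. As $j$ is even,
Markov's inequality gives $\Pr[\norm E>1/2]\le d\,2^{-j}\le d^{-3}$. Take a
union bound over the at most $d+1$ choices of $\Xi$.
\end{proof}

Padded with zeros, $S/2$ and $S^T/2$ have cost $2$ when~\eqref{eqn:sketch}
holds. Recall that $K_\mu=\mu(H+\mu I)^{-1}$, so that $0\prec K_\mu\preceq I$.

\begin{lemma}\label{lem:band}
Let $K_\mu$ have cost $c$, and let $\chi=2^\ell$ for an integer
$1\le\ell\le\Lambda$.
\begin{enumerate}
\item[(i)] $K_{\mu/\chi}$ has cost $\Lambda^{O(\ell+\log\Lambda)}c$.
\item[(ii)] If~\eqref{eqn:sketch} holds and at most $w_0$ eigenvalues of $H$ lie
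in $(\mu/\chi,\mu]$, then $K_{\mu/\chi}$ has cost
$\chi^{1/2+O(1/n)}\Lambda^{O(\log\Lambda)}c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X_0=K_\mu+\chi(I-K_\mu)=(\mu I+\chi H)(H+\mu I)^{-1}$. Then
$I\preceq X_0\preceq\chi I$ and
\begin{align}
K_{\mu/\chi}=K_\mu X_0^{-1}. \label{eqn:wide}
\end{align}
Part (i) follows from Lemmas~\ref{lem:basic} and~\ref{lem:inverse}(i).

For (ii), we first suppress the eigenvalues above the band. Put
\[
\Psi=K_\mu^{\ell}+\chi^{-1}I,\qquad X=2\ell X_0\Psi .
\]
For an eigenvalue $\lambda$ of $H$, let $t=\lambda/(\lambda+\mu)$. The
corresponding eigenvalue of $X_0\Psi$ is
\[
\left(1+(\chi-1)t\right)\left((1-t)^\ell+\chi^{-1}\right).
\]
It is at most $2\chi$. It is at least $(1-t)^\ell+t$, and hence at least
$1/(2\ell)$, as one sees by treating $t\le1/(2\ell)$ and $t>1/(2\ell)$
separately. If $\lambda\le\mu/\chi$, both factors are at most $2$. If
$\lambda>\mu$, they are at most $\chi$ and $2/\chi$. Let $\mathcal U$ be the
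span of the eigenvectors in the band. We have shown that
\begin{align}
I\preceq X\preceq4\ell\chi I,\qquad
v^TXv\le8\ell\norm v^2\quad\text{for }v\perp\mathcal U . \label{eqn:X}
\end{align}

Next we eliminate the band by a Schur complement. Put
\[
Z=S(S^TXS)^{-1}S^T,\qquad Y=X-XZX+SS^T .
\]
For every $v$,
\begin{align}
v^T(X-XZX)v=\min_{y\in\R^w}(v-Sy)^TX(v-Sy). \label{eqn:schur}
\end{align}
Let $\Pi$ be the orthogonal projection onto $\mathcal U$.
By~\eqref{eqn:sketch}, the map $\Pi S:\R^w\to\mathcal U$ has a right inverse of
norm at most $\sqrt{2d/w}$. So there is a $y$ with $v-Sy\perp\mathcal U$ and
$\norm{v-Sy}\le3\sqrt{d/w}\,\norm v$. By~\eqref{eqn:X} and $d/w\le k$, the value
of~\eqref{eqn:schur} is at most $72\ell k\norm v^2$. If $v\perp\range S$, it is
at least $\norm v^2$, because $X\succeq I$.

The symmetric matrix $X-XZX$ vanishes on $\range S$. The matrix $SS^T$ vanishes
on the orthogonal complement of $\range S$, and has its other eigenvalues in
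$[1/2,2]$. Therefore
\[
\tfrac12I\preceq Y\preceq72\ell k\,I,\qquad
\tfrac12I_w\preceq S^TXS\preceq8\ell\chi I_w .
\]
Thus only the narrow matrix $S^TXS$ can be badly conditioned. We claim that
\begin{align}
K_{\mu/\chi}=2\ell K_\mu\Psi X^{-1},\qquad
X^{-1}=Z+(I-ZX)Y^{-1}(I-XZ). \label{eqn:narrow}
\end{align}
The first identity is~\eqref{eqn:wide}. For the second, take any $v$ and put
$v'=(I-XZ)v$. Then $S^Tv'=0$, and so $(X-XZX)Y^{-1}v'=v'$. Hence applying the
right side to $v$, and then multiplying by $X$, gives $XZv+v'=v$.

To evaluate~\eqref{eqn:narrow}, we form $K_\mu^\ell$ by $O(\log\Lambda)$
products. We invert $S^TXS$ by Lemma~\ref{lem:inverse}(ii), with condition bound
$16\ell\chi$. We invert $Y$ by Lemma~\ref{lem:inverse}(i), with condition bound
$144\ell k\le\Lambda^{O(1)}$. There remain $O(1)$ sums and products. Each matrix
is divided by a known bound on its norm, which requires $O(1)$ rescalings by
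factors $(\chi\Lambda)^{O(1)}$. By Lemma~\ref{lem:basic}, these operations
multiply the cost by $\chi^{O(1/n)}\Lambda^{O(1)}$. Since $n\le\log\Lambda$,
part (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

Put $L=\lceil\log\kappa\rceil$, and divide $(2^{-L},1]$ into the $L$
\emph{octaves} $(2^{-i},2^{1-i}]$. A \emph{plan} groups consecutive octaves into
$J$ bands and labels each band wide or narrow. Its \emph{weight} is
\[
J\log\Lambda+(\text{the number of octaves in wide bands}).
\]
It is \emph{valid} if each narrow band contains at most $w_0$ eigenvalues.

\medskip\noindent\emph{A valid plan of small weight exists.}
Let $[a,\rho a]$ contain all but $q$ eigenvalues. At most $\log\rho+2$ octaves
meet this interval. If there are any, make them one wide band. Make every other
octave with more than $w_0/2$ eigenvalues a wide band of its own. There are at
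most $2q/w_0$ of these. The remaining octaves form at most $2q/w_0+2$ runs. Cut
each run greedily into narrow bands with at most $w_0$ eigenvalues. Every band
but the last of its run then contains more than $w_0/2$ eigenvalues. So
$J=O(1+q/w_0)$, and the weight is
\begin{align}
O\left(\log\rho+(1+kq/d)\log\Lambda\right). \label{eqn:weight}
\end{align}
Taking $(\rho,q)=(1,d)$ shows that some valid plan always has weight at most
$C_1k\log\Lambda$, for an absolute constant $C_1$. This is the weight limit in
Algorithm~\ref{algo}.

\medskip\noindent\emph{A valid plan solves the problem.}
Assume~\eqref{eqn:sketch}, and take a valid plan of weight
$\Gamma\le C_1k\log\Lambda$. Lemma~\ref{lem:inverse}(i) gives an evaluator for
$K_1=(H+I)^{-1}$. Apply Lemma~\ref{lem:band} to each band in turn, to reach
$K_\mu$ with $\mu=2^{-L}$. Since $\mu\le\lambda_d$, we have $K_\mu\preceq I/2$.
One more use of Lemma~\ref{lem:inverse}(i) gives an evaluator for
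$\mu H^{-1}=K_\mu(I-K_\mu)^{-1}$. The ratios $\chi$ of the bands multiply to
$2^L\le2\kappa$, so its cost is
\[
c=\kappa^{1/2+O(1/n)}\Lambda^{O(\Gamma)} .
\]
Let $p$ be the least integer with $D^p\ge32\kappa^2\Lambda^8/\epsilon$. Then
\begin{align}
c\Lambda^p\le\sqrt\kappa\,(\kappa/\epsilon)^{O(1/n)}\Lambda^{O(\Gamma)}.
\label{eqn:plan}
\end{align}
The logarithm of the right side is
$O(\log(\kappa/\epsilon)+k\log^2\Lambda)$. This is at most $\Lambda$ when $C_n$
is large, so $p$ is admissible.

To compute a block of $\hat x$, start with zero registers. Apply the evaluator
to each rounded block of $A^Tb/2=-\nabla F(0)/2$, add the answers, and multiply
by $2/\mu$. Repeating this computation gives the same block. Summing the errors
over all pairs of blocks,
\[
\norm{\hat x-x^*}\le4\kappa\Lambda^8\left(D^{-p}+D^{-3\Lambda}\right)
\le\epsilon/(4\kappa).
\]

\medskip\noindent\emph{The answer can be checked.}
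We have
\[
\nabla F(\hat x)=\nabla F(0)
+\sum\nolimits_\B\left(\nabla F(\hat x_\B)-\nabla F(0)\right).
\]
The server computes this vector one block at a time, recomputing the blocks of
$\hat x$ when needed, and finds its norm to within $\epsilon/(4\kappa)$. This
takes $\Lambda^{O(1)}$ evaluations. It accepts if the computed norm is at most
$\epsilon/(2\kappa)$. Under~\eqref{eqn:sketch} a valid plan is accepted, since
$\norm H\le1$. For any plan and any seed, an accepted vector satisfies
$\norm{\hat x-x^*}\le\kappa\norm{\nabla F(\hat x)}\le\epsilon$.

\medskip\noindent\emph{The search is cheap.}
The pattern of calls is determined by the plan and the parameters, and does not
depend on the data. If a stored vector leaves its allowed range or a syndrome
cannot be decoded, the server abandons the plan and clears the registers. Hence
\eqref{eqn:space} and~\eqref{eqn:plan} bound the resources of an evaluation
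also for invalid plans and bad seeds.

There are at most $(2L)^J\le\Lambda^J$ plans with $J$ bands, and so at most
$2^{\Gamma+1}$ plans of weight at most $\Gamma$. With probability at least
$1-1/d$, \eqref{eqn:sketch} holds and the search stops no later than at the
lightest valid plan. Take $n$ to be a large enough multiple of
$\lceil1/\eta\rceil$. Then~\eqref{eqn:weight} and~\eqref{eqn:plan}
give~\eqref{eqn:rounds}, and Definition~\ref{def:eval} gives the bound on local
time. The seed and the plan take $\Lambda^{O(1)}$ bits, so~\eqref{eqn:space}
gives~\eqref{eqn:memory}. \qed

\subsection{Proofs of Theorem~\ref{thm:obs} and the Corollaries}
\label{pf:cors}

Here constants may depend on $C$ and $\eta$, and $c>0$ is a small constant. As
$\kappa/\epsilon\le\poly(d)$, we can apply Theorem~\ref{thm:main} with an
exponent so small that the power of $\kappa/\epsilon$ in~\eqref{eqn:rounds} is
at most $d^{\eta/2}$. It remains to choose $k$ so that
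\begin{align}
\xi\log\rho+\xi^2(1+kq/d)=O(c\log d). \label{eqn:goal}
\end{align}
The memory bounds then follow from~\eqref{eqn:memory}.

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
(a) Take $k=\lceil c\log d/(\log\log d)^2\rceil$ and $(\rho,q)=(1,d)$. Then
$\xi=O(\log\log d)$, and~\eqref{eqn:goal} holds.

(b) The Gram matrix of the integer matrix has determinant at least $1$ and
eigenvalues at most $C^2$. If $q$ of them are below $C^2/\rho$, then
$1\le C^{2d}\rho^{-q}$, and so $q=O(d/\log\rho)$. Take
$\log\rho=c\log d/\log\log d$ and
$k=\lceil c^2\log^2d/(\log\log d)^3\rceil$. Again $\xi=O(\log\log d)$,
and~\eqref{eqn:goal} holds.

(c) Take $k=\lceil2^{c\sqrt{\log d}}\rceil$, so that $\xi\le2c\sqrt{\log d}$ for
large $d$. The eigenvalues $\lambda_i$ with $i>d/k$ are within a factor
$\rho=C^2k^C$ of one another. So $q\le d/k$, and~\eqref{eqn:goal} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
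With probability at least $1-e^{-N/2}$ we have
$\norm G\le3\sigma$~\cite[Theorem II.13]{dsz}. Then $\lambda_1\le1$ and
$\norm{A^Tb}\le1$.

For the small eigenvalues we use the negative second moment
identity~\cite{tv}. For a matrix $B$ of full column rank, it states that
$\tr(B^TB)^{-1}=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from
column $i$ to the span of the others.

First take $B=A$. Given the other columns, $\delta_i$ is at least the absolute
value of a Gaussian variable of variance $\sigma^2/N$. So
$\Pr[\delta_i\le\sigma/(d^2\sqrt N)]\le d^{-2}$. With probability at least
$1-1/d$ we therefore have $\lambda_d\ge\sigma^2/(d^5N)\ge d^{-C-6}$, for large
$d$.

Now put $k=\lceil2^{c\sqrt{\log d}}\rceil$ and $j=\lceil d/k\rceil\ge2$. Let $B$
consist of the first $d-j$ columns of $A$. Given the other columns,
$N\delta_i^2/\sigma^2$ is non-central chi-squared with $N-d+j+1$ degrees of
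freedom. It stochastically dominates the central distribution, so
\[
\E\,\delta_i^{-2}\le\frac N{\sigma^2(N-d+j-1)}\le\frac d{\sigma^2(j-1)}
\le\frac{2k}{\sigma^2}.
\]
By Markov's inequality, $\tr(B^TB)^{-1}\le2dk^2/\sigma^2$ with probability at
least $1-1/k$. Then at most $d/k$ eigenvalues of $B^TB$ are below
$\sigma^2/(2k^3)$. By interlacing, at most $j+d/k\le3d/k$ eigenvalues of $H$
are below this value. The spectrum is therefore
$(2k^3/\sigma^2,\,3d/k)$-concentrated. As $\xi\le2c\sqrt{\log d}$ and
$\log(2k^3/\sigma^2)=O(\sqrt{\log d})$, condition~\eqref{eqn:goal} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proc}]
Let $\Sigma$ be the relevant memory bound, taken so that
$\sqrt d\le\Sigma\le d/16$. For small $c$ and large $d$, the hypothesis gives
$\omega^2\le d/(16\Sigma)$. A Hamming ball of radius $d/4$ contains at most a
fraction $e^{-d/8}$ of $\{-1,1\}^d$. So a greedy choice gives $2^\Sigma$ sign
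vectors at pairwise Euclidean distance at least $\sqrt d$. The server stores its
state as one of these vectors, and decodes to the nearest one in the next round.
The probability of an error in one round is at most
$2^\Sigma e^{-d/(8\omega^2)}\le e^{-\Sigma}$. There are only polynomially many
rounds, so with probability $1-o(1)$ the run is identical to the noise-free one.
\end{proof}

\section{SUMMARY}

We have shown that linear regression with polynomially bounded condition number
can be solved to inverse-polynomial accuracy in randomized polynomial time with
$o(d)$ bits of memory, provided that the solution is streamed out. The number of
rounds stays within a factor $d^\eta$ of $\sqrt\kappa$. The saving over $d$ bits
is almost logarithmic for arbitrary data, and is $2^{\Omega(\sqrt{\log d})}$ for
sufficiently noisy inputs and for power-law spectra. So little state is needed
that it can be protected against storage noise larger than the signal.

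The results are asymptotic. The constants are large, the dependence on the
accuracy is $\epsilon^{-\eta}$ rather than logarithmic, and the gradients must
be accurate and repeatable. We prove no lower bound on the memory. In
particular, it remains open whether polynomial time is possible with
$d^{1-\delta}$ bits for some $\delta>0$.

\end{document}
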